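# The Exact Risk of a Flow-based Generative Model Learnt from Limited Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Krzakala, Vanden-Eijnden and Zdeborová predicted that a flow parametrized by a two-layer autoencoder, trained on a bounded number $n$ of samples from the mixture $\frac12\mathcal N(\mu,\sigma^2I_d)+\frac12\mathcal N(-\mu,\sigma^2I_d)$ with $\|\mu\|^2=d\to\infty$, recovers $\mu$ at the Bayes-optimal rate $1/n$. We prove their formulae for the trained network and determine the Wasserstein error of the whole generated distribution, including its leading constant. The result holds for every $2\le n\le d/\mathrm{polylog}\,d$ and for $\|\mu\|^2$ down to the order $d/n$. The constant is not optimal: the model does no better than a Bayes estimator given half of the samples. Training the same network on antithetic pairs of noise vectors removes this loss. With a suitable ridge, the squared Wasserstein error is then asymptotic to $\sigma^2d/(n+\sigma^2d/\|\mu\|^2)$, and we prove that no generative model does better. With one restart of the sampler, this exact optimality extends to all $n\le d\|\mu\|^2/\mathrm{polylog}\,d$.

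---

Flow-based generative models transport a Gaussian vector along a velocity field that is fitted to data by denoising regression [2–4]. It is rarely possible to follow the effect of a finite training set all the way from the trained weights to the generated distribution. Cui, Krzakala, Vanden-Eijnden and Zdeborová [1] proposed a setting in which this can be done: a binary Gaussian mixture, learnt by a denoising autoencoder (DAE) with one hidden unit and a skip connection. For fixed $n$ and $\|\mu\|^2=d\to\infty$, they obtained closed forms for the weights and low-dimensional equations for the flow. They concluded that the squared error per coordinate of the generated cluster mean is $\Theta(1/n)$, like that of the Bayes estimator.

That analysis leaves three questions open. It is heuristic, since it assumes a symmetric form for the minimizer of a non-convex loss and assumes that trajectories never change cluster. It is confined to bounded $n$ and to a very large separation. Finally, it compares only rates, so it does not decide whether the flow uses all the information in the data. This paper addresses all three.

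**Main contributions.** We keep the data model and the network of [1].

- We characterize every global minimizer of the training loss, outside two vanishing time intervals, for $2\le n\le d^2$ and $\max(d/n,\log^{10}d)\lesssim\|\mu\|^2\lesssim d$. This proves the formulae of [1] and extends them to growing samples and weak separation.
- We prove that the generated law is close to an explicit Gaussian mixture. For $n\lesssim d/\log^{10}d$ this gives its Wasserstein distance to the target up to a factor $1+o(1)$.
- We prove a lower bound with the exact constant, valid for all generative models. The training scheme of [1] misses it, and in effect wastes at least half of the samples.
- We show that antithetic training noise attains the lower bound, already at $n=2$. With one restart it does so for all $n\lesssim d\|\mu\|^2/\log^{20}d$. In the scaling of [1], this is every sample size up to nearly $d^2$.

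### Related works

*Solvable flow models.* Besides the results recalled above, [1] gives a heuristic $O(1/n)$ bound in a mixture variant of the Wasserstein distance. It also observes that a DAE without skip connection can reach the Bayes error for the mean, although it then generates two point masses. Aranguri and Insulla [5] treat unbalanced mixtures with untied weights and a dilated schedule, again heuristically and for bounded $n$. Cui, Pehlevan and Lu [6] describe low-dimensional projections of the generated density after online SGD, with $n\propto d$ and bounded separation. The denoising problem at bounded separation is analyzed in [7].

*Rigorous guarantees.* Gaussian mixtures can be learnt through denoising objectives [8–10], and near-optimal rates are known for flow matching on intrinsically low-dimensional data [11]. These bounds do not identify leading constants. Exact Wasserstein expansions exist for a single Gaussian and linear scores [12, 13]. Chewi et al. [14] prove that score matching is asymptotically efficient for a fixed parametric family as $n\to\infty$. We know of no earlier proof that a flow driven by a trained nonlinear network attains the exact Bayes risk in high dimension.

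*Training noise and samplers.* The number of noise draws per sample is known to affect random-feature denoisers [15, 16], and [1] leaves the use of several draws to future work. Antithetic variates are classical [17]. They have been used to reduce the variance of denoising objectives [18] and at sampling time [19]. The restart step is due to Xu et al. [20]. We claim neither device as new, only the optimality that they yield here. The short initial period in which a trajectory selects its cluster is the speciation window of [21].

## I. Setting

*Sampling by transport.* Let $\alpha,\beta\in C^1([0,1])$ satisfy $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. We assume that $\alpha>0$ on $[0,1)$ and that $u=\beta/\alpha$ is increasing. Given denoisers $f_t$, a sample is generated by solving

$$\dot X_t=\Big(\dot\beta-\frac{\dot\alpha}{\alpha}\beta\Big)f_t(X_t)+\frac{\dot\alpha}{\alpha}X_t,\qquad X_0\sim\rho_0=\mathcal N(0,I_d).\tag{1}$$

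We write $\hat\rho_1$ for the law of $X_1=\lim_{t\to1}X_t$, given the training set.

*Data model.* Let $\rho_{a,\tau}=\frac12\mathcal N(a,\tau^2I_d)+\frac12\mathcal N(-a,\tau^2I_d)$. The target is $\rho_1=\rho_{\mu,\sigma}$, and $m=\|\mu\|^2$. The samples are $x_i=s_i(\mu+\sigma z_i)$ for $i\le n$, with unobserved uniform signs $s_i$ and standard Gaussian vectors $z_i$. Each sample comes with a standard Gaussian noise vector $\xi_i$. All these variables are independent.

*Network architecture.* At each time we use a separate DAE

$$f_{c,w}(x)=cx+w\,\varphi(w\cdot x),\qquad c\in\mathbb R,\ w\in\mathbb R^d.\tag{2}$$

The activation is either $\varphi=\mathrm{sign}$ or *smooth*. By smooth we mean odd, $C^1$, concave on $[0,\infty)$, and converging to $1$ exponentially fast at $+\infty$. Examples are $\tanh$ and $\mathrm{erf}$.

*Learning the velocity from data.* We consider two losses, indexed by $\chi\in\{1,0\}$. The *single-noise* loss ($\chi=1$) is that of [1]:

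$$\mathcal L_t(c,w)=\sum_{i=1}^n\|f_{c,w}(\alpha\xi_i+\beta x_i)-x_i\|^2+\lambda\|w\|^2.\tag{3}$$

The loss displayed in [1] has $\lambda/2$, but the formulae there correspond to (3). The *antithetic* loss ($\chi=0$), which we minimize over $c\ge0$, is

$$\mathcal L_t(c,w)=\frac12\sum_{i=1}^n\sum_\pm\|f_{c,w}(\pm\alpha\xi_i+\beta x_i)-x_i\|^2+\lambda\|w\|^2.\tag{4}$$

We run (1) with any measurable choice $(\hat c_t,\hat w_t)$ of global minimizers. For smooth $\varphi$ we take $\lambda>0$, so that minimizers exist.

For $\varphi=\mathrm{sign}$, a vanishing preactivation in the loss is assigned whichever of $\pm1$ gives the smaller loss. In (1), $\mathrm{sign}(0)$ may take any value in $[-1,1]$, as is usual for discontinuous equations [22]. We fix any choice of solutions that is measurable and odd in $X_0$.

*Asymptotic limit.* Fix $\sigma>0$ and $K\ge1$, and put

$$L=\log d,\qquad \ell=\max\big(\sqrt{d/n},\,L^5\big).$$

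Throughout, $d$ is large and

$$2\le n\le d^2,\qquad \ell^2/K\le m\le Kd,\qquad 0\le\lambda\le Kn.\tag{5}$$

The constants in $\lesssim,\asymp,O,\Omega$ depend only on $\sigma$, $K$, $\varphi$ and the schedule. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly over (5). The limit of [1] is the case $m=d$ with $n$ and $\lambda$ fixed.

Near $t=0$ and $t=1$ a smooth activation need not saturate, and the norm of $\hat w_t$ must be controlled in another way. For the results on the flow we therefore assume one of the following.

- **(N1)** $\varphi=\mathrm{sign}$.
- **(N2)** $\varphi$ is smooth and $n\le\lambda\ell^{1/4}$.
- **(N3)** $\varphi$ is smooth, and after training $\hat w_t$ is projected onto the ball of radius $\ell^{1/8}\|\mathsf E_t\|_{\rm op}/\sqrt N$. Here $N\in\{n,2n\}$ is the number of training inputs, and $\mathsf E_t$ is the $N\times d$ residual matrix of the best fit with $w=0$.

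Conditions (N1) and (N2) leave the model unchanged, and one of them holds in the limit of [1] whenever $\lambda>0$. The clipping in (N3) uses only the data.

## II. Learning

Define $\nu=n/(n+\lambda)$, the signed means $\bar x=\frac1n\sum_i s_ix_i$ and $\bar\xi=\frac1n\sum_i s_i\xi_i$, and

$$S_{11}=\sum_i\|x_i\|^2-\nu n\|\bar x\|^2,\quad S_{00}=\sum_i\|\xi_i\|^2-\chi\nu n\|\bar\xi\|^2,\quad S_{01}=\chi\Big(\sum_i\xi_i\cdot x_i-\nu n\,\bar\xi\cdot\bar x\Big).$$

The *window* is the set of times at which

$$u_-\le u\le u_+,\qquad u_-=\ell^{1/2}/\sqrt m,\qquad u_+=\sqrt m/\ell^{3/4}.$$

Since $u_-\to0$ and $u_+\to\infty$, it eventually contains every $t\in(0,1)$.

**Theorem II.1 (Global minimizers).** *Assume (5) and consider either loss. With probability at least $1-d^{-10}$, the following holds at all times in the window. Up to the sign of $\hat w_t$, every global minimizer is within distance $e^{-\ell}$ of*

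$$c^*_t=\frac{\alpha S_{01}+\beta S_{11}}{\alpha^2S_{00}+2\alpha\beta S_{01}+\beta^2S_{11}},\qquad w_t^*=\nu\big[(1-\beta c_t^*)\bar x-\chi\alpha c_t^*\bar\xi\big].\tag{6}$$

*For $\varphi=\mathrm{sign}$ it equals (6). Moreover $S_{01}/S_{00}=O(L/\sqrt{nd})$ and $S_{11}/S_{00}=\sigma_\lambda^2+O(L/\sqrt{nd})$, where*

$$\sigma_\lambda^2=\sigma^2+\frac{\lambda m/d-(1-\chi)\sigma^2}{n+\lambda-\chi}.\tag{7}$$

The proof is in Appendix A. For $\chi=1$, $m=d$ and fixed $n$, equations (6) and (7) give Result II.1 of [1] for $0<t<1$.

The pair (6) is the ridge regression that one would perform if the labels $s_i$ were known. The difficulty is to exclude all other activation patterns. Treating the activations as free variables does not suffice, because that relaxation can achieve a lower loss. We use it only to localize the minimizer. We then show that, with tied weights, an unsaturated activation costs more than it gains.

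## III. Generative process

Define

$$\hat\sigma^2=S_{11}/S_{00},\qquad \hat\mu=\nu(\bar x-\chi\hat\sigma\bar\xi).\tag{8}$$

We also consider a sampler with one *restart*. Let $t_-$ be the time at which $u=u_-$. Draw $X_1\sim\hat\rho_1$ and an independent $X_0'\sim\rho_0$, and solve (1) again from the point $\alpha(t_-)X_0'+\beta(t_-)X_1$ at time $t_-$. Let $\hat\rho_1^{\,\rm re}$ be the law of the result.

**Theorem III.1 (Generated density).** *Assume (5) and one of (N1)–(N3). With probability at least $1-d^{-10}$:*

*(a) for either loss, $W_2(\hat\rho_1,\rho_{\hat\mu,\hat\sigma})\lesssim\ell^{7/8}$;*

*(b) for the antithetic loss, $W_2(\hat\rho_1^{\,\rm re},\rho_{\hat\mu,\hat\sigma})\lesssim\ell^{15/8}/\sqrt m$.*

Here $W_2$ is the usual Wasserstein distance on $\mathbb R^d$, without normalization. The proof, in Appendix B, covers the flow on all of $[0,1]$, including the times at which the minimizer has no closed form. It shows that, with overwhelming probability, a trajectory selects a cluster by time $u=2u_-$ and ends in that cluster.

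**Corollary III.2 (Exact Wasserstein risk).** *Let*

$$\mathcal R_\chi(\lambda)=\frac{\lambda^2m+nd\,(\sigma^2+\chi\sigma_\lambda^2)}{(n+\lambda)^2}+d\,(\sigma_\lambda-\sigma)^2.\tag{9}$$

*Under the assumptions of Theorem III.1, with probability at least $1-d^{-10}$:*

*(a) if $n\le Kd/L^{10}$, then $W_2^2(\hat\rho_1,\rho_1)=(1+o(1))\,\mathcal R_\chi(\lambda)$;*

*(b) if $\chi=0$ and $n\le Kdm/L^{20}$, then $W_2^2(\hat\rho_1^{\,\rm re},\rho_1)=(1+o(1))\,\mathcal R_0(\lambda)$.*

The proof is in Appendix C. The first term of (9) is the squared error of the cluster mean, the quantity studied in Corollary III.3 of [1]. For $m=d$, fixed $\lambda$ and large $n$, the $\Theta(1/n)$ of [1] becomes $\mathcal R_1/d\sim2\sigma^2/n$, whereas $\mathcal R_0/d\sim\sigma^2/n$.

Equation (8) explains the factor two. Within a cluster, the learnt flow sends the empirical mean of the training noise to the empirical mean of the data. A fresh input is centred at $0$ rather than at $\bar\xi$. The output therefore inherits the error $-\hat\sigma\bar\xi$, which is as large as the sampling error of $\bar x$. Antithetic pairs cancel this term without using the labels.

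## IV. Bayes-optimal baseline

We now draw $\mu\sim\mathcal N(0,\frac md I_d)$, so that $\|\mu\|^2=(1+o(1))m$ with high probability. For $m=d$ this is the prior of [1]. Put

$$\lambda_*=\frac{\sigma^2d}{m},\qquad \mathcal B(n)=\frac{\sigma^2d}{n+\lambda_*}.\tag{10}$$

The baseline in [1] concerns estimators of the vector $\mu$. The next result applies to any procedure that outputs a distribution.

**Theorem IV.1 (Lower bound for all generative models).** *Let $n$ and $m$ satisfy (5), and fix $\delta\in(0,1)$. Let $\hat\rho$ be any probability measure on $\mathbb R^d$ computed from the samples, their labels, $m$, $\sigma$ and independent randomness. Then, uniformly over all such procedures,*

$$\mathbb P\big(W_2^2(\hat\rho,\rho_1)\le(1-\delta)\mathcal B(n)\big)\to0.$$

By (5) we have $\lambda_*\lesssim n$, so $\lambda_*$ and $2\lambda_*$ are admissible ridge strengths after enlarging $K$.

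**Corollary IV.2 (Exact optimality).** *Under the assumptions of Theorem III.1, the following hold with probability tending to one.*

*(a) The antithetic model with $\lambda=\lambda_*$ has squared Wasserstein error $(1+o(1))\mathcal B(n)$. This holds for $2\le n\le d/L^{10}$ without restart, and for $2\le n\le dm/L^{20}$ with one restart.*

*(b) For $2\le n\le d/L^{10}$ and any admissible $\lambda$, the single-noise model has squared Wasserstein error at least $(1-o(1))\mathcal B(n/2)$. This value is attained asymptotically for $\lambda=2\lambda_*$ and $n\to\infty$.*

Both proofs are in Appendix D. Part (a) holds even for bounded $n$ because one ridge strength does two jobs. At $\lambda=\lambda_*$, the vector $\hat\mu$ is the posterior mean given the labels. At the same value, the ridge cancels the downward bias of the empirical variance, so that (7) gives $\sigma_\lambda=\sigma$.

The restriction $m\gtrsim d/n$ in (5) is the natural one. When $m\ll d/n$, the posterior variance $\mathcal B(n)$ is asymptotic to the prior variance $m$, even if the labels are known.

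## Conclusion

We have proved the predictions of [1] for the trained weights and the generated mixture, over a much wider range of sample sizes and separations, and computed the exact Wasserstein risk. A single noise vector per sample costs at least half of the data. Antithetic noise makes the same network optimal among all generative models, constant included.

The results concern global minimizers and the continuous-time flow. They do not cover gradient descent, unbalanced mixtures or bounded separation. The optimal ridge and the restart time use the parameters $m$ and $\sigma$, which the Bayes baseline also knows. We have not optimized the exponents of $\ell$ and $L$, and we do not show that the restart or the clipping in (N3) is necessary.

## Appendix A: Proof of Theorem II.1

### 1. Notation and concentration

Since $\varphi$ is odd, replacing $(x_i,\xi_i)$ by $(s_ix_i,s_i\xi_i)$ changes neither loss. We may therefore assume that $x_i=\mu+\sigma z_i$. Let $X$ and $\Xi$ be the matrices with rows $x_i$ and $\xi_i$. A bar denotes an average over $i$, and a tilde denotes subtraction of that average.

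We use $u$ as the time variable and put $J=1+u$, so that $\alpha\asymp1/J$. **In the appendices, $c$ denotes $\alpha$ times the skip strength**, and $p=1-cu$. The training inputs are $\alpha y_j$, where $y_j$ ranges over $\xi_i+ux_i$ if $\chi=1$, and over $\pm\xi_i+ux_i$ if $\chi=0$. The mean of the $y_j$ is $\bar y=\chi\bar\xi+u\bar x$. The network outputs $cy_j+w\varphi(\alpha w\cdot y_j)$.

The letter $\zeta$ denotes a nonnegative quantity bounded by $e^{-\Omega(\ell^{3/2})}$, which may change from line to line. It absorbs powers of $d$. For $\varphi=\mathrm{sign}$, every $\zeta$ below is zero.

By (5), $L^5\le\ell\lesssim\sqrt m\lesssim\sqrt d$ and $d\le n\ell^2$. Put $\omega=\sqrt m/J^2+\ell/J$. In the window,

$$J^2\lesssim m\ell^{-3/2},\qquad J^2/u\lesssim\sqrt m\,\ell^{-1/2},\qquad J^3\omega\lesssim m\ell^{-1/2},\qquad um/J^3\gtrsim\ell^{3/2}.\tag{A1}$$

**Lemma A.1.** *With probability at least $1-d^{-10}$:*

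*(i) $|\mu\cdot\bar z|+|\mu\cdot\bar\xi|\lesssim L\sqrt{m/n}$, and $\|\bar z\|^2-d/n$, $\|\bar\xi\|^2-d/n$ and $\bar z\cdot\bar\xi$ are all $O(L\sqrt d/n)$;*

*(ii) $|\tilde x_i\cdot v|+|\tilde\xi_i\cdot v|\lesssim L\|v\|$ for all $i$ and $v\in\{\bar x,\bar\xi\}$;*

*(iii) for all real $p$ and $c$,*

$$\|p\tilde X-c\tilde\Xi\|_F^2=(p^2\sigma^2+c^2)\big((n-1)d+O(L\sqrt{nd})\big),\qquad\|p\tilde X-c\tilde\Xi\|_{\rm op}^2\le(p^2\sigma^2+c^2)\big(d+O(Ln\ell)\big).$$

*Proof.* Parts (i) and (ii) follow from Gaussian and Bernstein tail bounds, since the centred vectors are independent of the means. In an orthonormal basis of $\mathbf 1^\perp$, the matrices $\tilde X/\sigma$ and $\tilde\Xi$ are independent standard Gaussian matrices of size $(n-1)\times d$. Bernstein's inequality for their squared norms and their inner product gives the first half of (iii).

An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt N+L$ with probability at least $1-e^{-L^2/2}$ [23]. Applying this to the two matrices stacked gives the second half. There are $O(n)$ events in all, each failing with probability $e^{-\Omega(L^2)}$. ∎

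Appendices A–C work on this event. It implies

$$\|\bar x\|^2=m+\frac{\sigma^2d}n+O\big(L\sqrt{m/n}\big)\asymp m,\qquad\|\bar\xi\|\lesssim\ell,\qquad|\bar x\cdot\bar\xi|\lesssim L\sqrt{m/n},\tag{A2}$$

as well as $\|X\|_{\rm op}\lesssim\sqrt{nm}$ and $\|\Xi\|_{\rm op}\lesssim\sqrt n\,\ell$. Up to errors $O(L\sqrt{nd})$, it also gives

$$S_{00}=(n-\chi\nu)d,\qquad S_{11}=(n-\nu)\sigma^2d+(1-\nu)nm,\qquad S_{01}=0.\tag{A3}$$

Hence $S_{00}\asymp S_{11}\asymp nd$. With $\epsilon_0=L/\sqrt{nd}$, we obtain $\vartheta:=S_{01}/S_{00}=O(\epsilon_0)$ and $\hat\sigma^2=\sigma_\lambda^2+O(\epsilon_0)$. This is the last assertion of the theorem.

**Lemma A.2.** *For arbitrary real $p$ and $c$, let $R=pX-c\Xi$, with rows $r_i$. Put*

$$g=n\|\bar r\|^2,\qquad\Gamma=g-\|\tilde R\|_{\rm op}^2,\qquad e_i=\tilde r_i\cdot\bar r,\qquad\eta=L(|p|+|c|)(|p|\sqrt m+|c|\ell).$$

*Then $\sum_ie_i=0$, $\max_i|e_i|\lesssim\eta$ and $\Gamma\ge np^2m-O(n\eta)$. For every $a\in\mathbb R^n$,*

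$$\|R^\top a\|^2\le g\|a\|^2-\Gamma\|\tilde a\|^2+2n\bar a\,\tilde a\cdot e,\qquad|2n\bar a\,\tilde a\cdot e|\lesssim n\eta\|a\|^2.\tag{A4}$$

*Moreover $\|R\|_F^2-\|R\|_{\rm op}^2\gtrsim(p^2+c^2)nd$.*

*Proof.* The bound on $e_i$ follows from Lemma A.1(ii). Lemma A.1(i) gives $g=np^2m+(p^2\sigma^2+c^2)d+O(n\eta)$, and (iii) then bounds $\Gamma$. For (A4), expand $R^\top a=n\bar a\bar r+\tilde R^\top\tilde a$ and use $\|a\|^2=n\bar a^2+\|\tilde a\|^2\ge2\sqrt n|\bar a|\|\tilde a\|$.

It follows that $\|R\|_{\rm op}^2\le g+O(n\eta)$. Since $\|R\|_F^2=g+\|\tilde R\|_F^2$ and $\eta=o((p^2+c^2)d)$, the last claim follows from (iii) and $n\ge2$. ∎

### 2. The saturated loss

Let $\mathcal L^{\rm sat}$ be the loss with every activation replaced by $1$, and let $\mathcal L^*$ be its minimum. Put $D=S_{00}+2uS_{01}+u^2S_{11}\asymp ndJ^2$. Completing squares gives

$$\mathcal L^{\rm sat}(c,w)=\mathcal L^*+D(c-c^*)^2+(n+\lambda)\|w-\nu(\bar x-c\bar y)\|^2,\qquad c^*=\frac{S_{01}+uS_{11}}D.\tag{A5}$$

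The minimizer is $(c^*,w^*)$, where $w^*=\nu r^*$ and $r^*=\bar x-c^*\bar y$. This is (6).

For all $u$ we have $|c^*|\lesssim1/J$, and $p^*=(S_{00}+uS_{01})/D$ satisfies $|p^*|\lesssim J^{-2}+\epsilon_0/J$. In the window $u\epsilon_0=o(1)$, so $p^*\asymp J^{-2}$. Setting $\psi_*=\sqrt{D/S_{00}}\asymp J$, we can write

$$r^*=\frac{k(u)}{\psi_*^2},\qquad k(u)=k_0+uk_1,\qquad k_0=\bar x-\vartheta\bar\xi,\qquad k_1=\vartheta\bar x-\chi\hat\sigma^2\bar\xi.\tag{A6}$$

**Lemma A.3.** *We have $\|k_1\|\lesssim\ell$. For $u$ and $v$ in the window, $k(u)\cdot k(v)\gtrsim m$, and $k(u)\cdot y_j\gtrsim um$ for every training input $y_j$ at time $u$.*

*Proof.* From (A2) and $\epsilon_0\sqrt m\lesssim L$ we get $\|k_0\|^2\gtrsim m$, $\|k_1\|\lesssim\ell$ and $|k_0\cdot k_1|\lesssim L\sqrt m$. Since $u_+L\sqrt m=o(m)$, the bound on $k(u)\cdot k(v)$ follows.

Next write $y_j=\bar y+(y_j-\bar y)$, and note that $k(u)=\bar x$ when $\chi=0$. By (A2) and Lemma A.1(ii),

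$$k(u)\cdot y_j=u\big(\|\bar x\|^2-\chi\hat\sigma^2\|\bar\xi\|^2\big)+O(LJ^2\sqrt m).$$

The error is $o(um)$ by (A1). If $\chi=0$, the bracket is $\gtrsim m$. If $\chi=1$, it equals $m-\frac{\lambda m}{n(n+\lambda-1)}+o(m)\ge\frac m2-o(m)$. ∎

In the window we therefore have $M:=\min_jr^*\cdot y_j\gtrsim um/J^2$. By (A1), all preactivations at $(c^*,w^*)$ are $\gtrsim\ell^{3/2}$. Every global minimizer thus satisfies

$$\mathcal L(\hat c,\hat w)\le\mathcal L(c^*,w^*)\le\mathcal L^*+\zeta.\tag{A7}$$

### 3. Global optimality

Fix $u$ in the window and a global minimizer. Put $\gamma=\hat c-c^*$ and $\hat p=1-\hat cu$.

**Step 1: a basic inequality.** If $\chi=1$, let $a_i$ be the activation of sample $i$. If $\chi=0$, write its two activations as $a_i\pm b_i$. In the latter case the sample contributes

$$\|\hat px_i-a_i\hat w\|^2+\|\hat c\xi_i+b_i\hat w\|^2$$

to the loss. Monotonicity of $\varphi$ gives $b_i\,\hat w\cdot\xi_i\ge0$. As $\hat c\ge0$, the second term is at least $\hat c^2\|\xi_i\|^2$. In both cases $a\in[-1,1]^n$ and, with $R=\hat pX-\chi\hat c\,\Xi$,

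$$\mathcal L(\hat c,\hat w)\ge\|R-a\hat w^\top\|_F^2+\lambda\|\hat w\|^2+(1-\chi)\hat c^2\|\Xi\|_F^2.$$

We use the notation of Lemma A.2 for this $R$, and choose the sign of $\hat w$ so that $\bar a\ge0$. Minimizing $\mathcal L^{\rm sat}(\hat c,\cdot)$ shows that

$$\|R\|_F^2-\nu g+(1-\chi)\hat c^2\|\Xi\|_F^2=\mathcal L^*+D\gamma^2.$$

Let $A=\|a\|^2+\lambda$. If $A=0$, these relations and (A7) give $D\gamma^2+g\le\zeta$. This is impossible, because $|\gamma|\le\zeta$ forces $g\gtrsim nm/J^4$. So $A>0$. Put $\theta=n\bar a/A$. Completing the square in $\hat w$ and using (A4) and (A7), we obtain

$$D\gamma^2+g\Big(\nu-\frac{\|a\|^2}A\Big)+\frac{\Gamma\|\tilde a\|^2}A+A\Big\|\hat w-\frac{R^\top a}A\Big\|^2\le E:=2\theta|\tilde a\cdot e|+\zeta.\tag{A8}$$

The second term is nonnegative because $\|a\|^2\le n$. Also $E\lesssim n\eta+\zeta$ by (A4).

**Step 2: localizing the skip connection.** Let $\delta=J|\gamma|$. Then $|\hat p|\lesssim J^{-2}+\delta$ and $|\hat c|\lesssim J^{-1}+\delta$, so $\eta\lesssim L(J^{-1}+\delta)(\omega+\delta\sqrt m)$. Since $\Gamma\ge-O(n\eta)$ and $\omega\lesssim\sqrt m/J$, inequality (A8) gives

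$$d\delta^2\lesssim L\omega/J+L\delta\sqrt m/J+L\delta^2\sqrt m.$$

The last term can be absorbed, as $L\sqrt m=o(d)$. By (A1),

$$J^4\delta^2\lesssim LJ^3\omega/d+L^2J^2m/d^2=o(1).$$

Hence $\hat p\asymp J^{-2}$, $|\hat c|\lesssim1/J$ and $\eta\lesssim L\omega/J$. Put

$$\kappa=m/J^4,\qquad q=\omega/\sqrt\kappa=1+J\ell/\sqrt m\lesssim\ell^{1/4}.$$

By (A1), $\eta=o(\kappa)$. Therefore $g\ge\Gamma\gtrsim n\kappa$ and $E=o(n\kappa)$, and all four terms on the left of (A8) are nonnegative.

**Step 3: localizing the weights.** The second and third terms of (A8) give $\|a\|^2/A=\nu-o(1)$ and $\|\tilde a\|^2/A=o(1)$. Since $\nu\gtrsim1$, we get $A\asymp n\bar a^2$. Thus $\theta\asymp1/\bar a\ge1$ and $A\asymp n/\theta^2$. The third term of (A8) now yields

$$\theta^2\|\tilde a\|^2\lesssim E/\kappa.\tag{A9}$$

Decompose

$$\hat w-\theta r^*=\Big(\hat w-\frac{R^\top a}A\Big)+\frac{\tilde R^\top\tilde a}A-\theta\gamma\bar y.$$

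We have $\|\tilde R\|_{\rm op}^2\lesssim n\ell^2/J^2$ and $\|\bar y\|^2\lesssim D/n$. Bounding each of the three pieces by (A8) gives

$$\|\hat w-\theta r^*\|^2\lesssim\theta^2q^2E/n.\tag{A10}$$

**Step 4: every activation saturates.** Let $I$ be the set of samples that have a training input with $\hat w\cdot y_j<\theta M/2$. For such an input, $|(\hat w-\theta r^*)\cdot y_j|\ge\theta M/2$. The matrix with rows $y_j$ has operator norm $\lesssim\sqrt n(\ell+u\sqrt m)$, so (A10) gives

$$|I|\,M^2\lesssim(\ell+u\sqrt m)^2q^2E.\tag{A11}$$

For $i\notin I$ the preactivations are $\gtrsim\ell^{3/2}$, so $1-a_i\le\zeta$. We claim that

$$E\lesssim\theta\eta\sqrt{|I|}\,\|\tilde a\|+\zeta.\tag{A12}$$

If $|I|>n/2$, this is the Cauchy–Schwarz inequality. Otherwise, at least $n/2$ coordinates of $\tilde a$ equal $1-\bar a$ up to $\zeta$. Then $\sqrt n\,|1-\bar a|\lesssim\|\tilde a\|+\zeta=o(\sqrt n)$, so $\theta\asymp1$ and $\|a-\mathbf 1\|\lesssim\|\tilde a\|+\zeta$. Now $\tilde a\cdot e=(a-\mathbf 1)\cdot e$, and $a-\mathbf 1$ is supported on $I$ up to $\zeta$. This proves (A12).

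By (A9) and (A12), $E\lesssim|I|\eta^2/\kappa+\zeta\lesssim|I|L^2q^2/J^2+\zeta$. Substituting in (A11),

$$|I|\lesssim|I|\,\frac{(\ell+u\sqrt m)^2q^4L^2J^2}{u^2m^2}+\zeta.$$

For $u\le1$ we have $q\lesssim1$ and $u^2m\ge\ell$, so the fraction is $O(L^2/\ell)$. For $u\ge1$ it is $O(q^4L^2J^2/m)=O(L^2\ell^{-1/2})$. Both bounds are $o(1)$, so $I$ is empty.

All activations are therefore within $\zeta$ of $1$. Also $\theta\asymp1$, so $\|\hat w\|$ is polynomially bounded by (A10). Hence $\mathcal L^{\rm sat}(\hat c,\hat w)\le\mathcal L(\hat c,\hat w)+\zeta\le\mathcal L^*+\zeta$. By (A5),

$$|\hat c-c^*|+\|\hat w-w^*\|\le\zeta.\tag{A13}$$

This proves Theorem II.1. ∎

## Appendix B: Proof of Theorem III.1

### 1. Bounds valid at all times

**Lemma B.1.** *Under any of (N1)–(N3), for all $u\ge0$,*

$$\|w^*\|\lesssim\omega,\qquad\|\hat w\|\lesssim\ell^{1/8}\omega,\qquad|\hat c-c^*|\lesssim\frac{(\ell+u\sqrt m)\,\omega}{dJ^2}.$$

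*The clipping in (N3) is inactive in the window.*

*Proof.* Collect the $N$ targets, the inputs $y_j$ and the activations in $\mathsf X$, $\mathsf Y$ and $\mathsf a$, each multiplied by $\sqrt{n/N}$. With $\mathsf R=\mathsf X-c\mathsf Y$, the loss is $\|\mathsf R-\mathsf aw^\top\|_F^2+\lambda\|w\|^2$.

Let $c_0$ be the best coefficient for $w=0$, and let $\mathsf R_0=\mathsf X-c_0\mathsf Y$. This coefficient is $c^*$ evaluated at $\nu=0$. It obeys the same bounds, and it is nonnegative when $\chi=0$. Thus

$$\|\mathsf R_0\|_{\rm op}\lesssim\sqrt n\,\omega,\qquad\|\mathsf Y\|_{\rm op}\lesssim\sqrt n(\ell+u\sqrt m),\qquad\|\mathsf Y\|_F^2\asymp ndJ^2.$$

The last claim of Lemma A.2 gives $\|\mathsf Y\|_F-\|\mathsf Y\|_{\rm op}\gtrsim\|\mathsf Y\|_F$. For $\chi=0$, apply that claim to $uX$ and to $\Xi$ separately, since $\mathsf Y$ is orthogonally equivalent to these two blocks stacked.

Let $(c,w)$ be either the unclipped minimizer with its activations, or $(c^*,w^*)$ with all activations set to $1$. Its loss is at most $\|\mathsf R_0\|_F^2$. Expanding,

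$$(c-c_0)^2\|\mathsf Y\|_F^2+(\|\mathsf a\|^2+\lambda)\|w\|^2\le2\|\mathsf R\|_{\rm op}\|\mathsf a\|\|w\|.$$

This first implies $|c-c_0|\|\mathsf Y\|_F\le\|\mathsf R\|_{\rm op}\le\|\mathsf R_0\|_{\rm op}+|c-c_0|\|\mathsf Y\|_{\rm op}$, and so $\|\mathsf R\|_{\rm op}\lesssim\|\mathsf R_0\|_{\rm op}$. It then implies

$$\sqrt{\|\mathsf a\|^2+\lambda}\;\|w\|\lesssim\|\mathsf R_0\|_{\rm op}.$$

We have $\|\mathsf a\|^2=n$ for $w^*$ and under (N1), while $\lambda\ge n\ell^{-1/4}$ under (N2). The radius in (N3) is $\ell^{1/8}\|\mathsf R_0\|_{\rm op}/\sqrt n$. This proves the norm bounds. The radius is also $\gtrsim\ell^{1/8}\|w^*\|$, so by (A13) clipping is inactive in the window.

Finally, the activations do not depend on $c$. Optimality in $c$ therefore gives $|c-c_0|\le|\mathsf a^\top\mathsf Yw|/\|\mathsf Y\|_F^2$, also under the constraint $c\ge0$. The right side is $\lesssim\|\mathsf Y\|_{\rm op}\|\mathsf R_0\|_{\rm op}/\|\mathsf Y\|_F^2$. Apply this to both $\hat c$ and $c^*$. ∎

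Put $\delta_+=\ell^{15/8}/\sqrt m\lesssim\ell^{7/8}$. Integrating Lemma B.1, and using (A13) inside the window, we find

$$\int_0^\infty|\hat c-c^*|\,du\lesssim\frac{\ell^{7/4}}d\lesssim\frac{\delta_+}{\sqrt d},\qquad\int_0^{3u_-}\frac{\|\hat w\|+\|w^*\|}J\,du\lesssim\ell^{5/8},\qquad\int_{u_+}^\infty\frac{\|\hat w\|+\|w^*\|}J\,du\lesssim\delta_+.\tag{B1}$$

### 2. Reduction of the flow

In the variable $Z=X_t/\alpha$, equation (1) reads $dZ/du=\hat cZ+\hat w\varphi(\alpha\hat w\cdot Z)$. Put $\psi(u)=\exp\int_0^u\hat c$ and $V=Z/\psi$. Then $V_0=X_0$ and

$$\frac{dV}{du}=\frac{\hat w}\psi\,\varphi(H),\qquad H=\alpha\psi\,\hat w\cdot V.\tag{B2}$$

Since $c^*=\psi_*'/\psi_*$, the first bound in (B1) gives $\psi/\psi_*=1+O(\delta_+/\sqrt d)$ uniformly in $u$. Every trajectory of $V$ has length $O(\ell^{1/8}\sqrt m)$, and $\psi_*(u)/u\to\hat\sigma$. So $X_1=\lim Z_u/u$ exists, and

$$X_1=\hat\sigma\big(1+O(\delta_+/\sqrt d)\big)V_\infty.\tag{B3}$$

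Because $w^*=\nu(\bar x-c^*\bar y)$ and $d\bar y/du=\bar x$, we have the exact identity

$$\frac{w^*}{\psi_*}=\frac d{du}\Big(\frac{\nu\bar y}{\psi_*}\Big),\qquad\text{and so}\qquad\int_0^\infty\frac{w^*}{\psi_*}\,du=\frac{\hat\mu}{\hat\sigma}.\tag{B4}$$

It remains to control $\varphi(H)$. Put $h(u)=k(u)\cdot V_u$. In the window, (A6) and (A13) show that for polynomially bounded $V$,

$$H=\upsilon h+O(\zeta),\qquad\upsilon=\alpha\nu\psi/\psi_*^2\asymp J^{-2}.\tag{B5}$$

### 3. Trajectories keep their cluster

**Lemma B.2.** *Fix a constant $h_1>0$. Let $u_1\in[u_-,2u_-]$ and $\varepsilon=\pm1$. Let $V$ solve (B2) from time $u_1$, with $\|V_{u_1}\|\lesssim\sqrt d$, $|k_1\cdot V_{u_1}|\lesssim\ell^{13/8}$ and $\varepsilon h(u_1)\ge h_1$. Then*

$$\varepsilon h(u)\ge\varepsilon h(u_1)+\Omega(m)\min(u-u_1,1)\qquad\text{for }u_1\le u\le u_+.$$

*For $\varphi=\mathrm{sign}$, it suffices that $\varepsilon h(u_1)>0$.*

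*Proof.* The condition $\varepsilon h>h_1J^2/10$ holds at $u_1$. Up to the first time at which it fails, (B5) gives $\varepsilon\varphi(H)\gtrsim1$. On that interval, Lemma A.3 and (A13) give

$$\begin{aligned}\varepsilon h(u)&=\varepsilon h(u_1)+\varepsilon(u-u_1)\,k_1\cdot V_{u_1}+\int_{u_1}^u\frac{k(u)\cdot\hat w(v)}{\psi(v)}\,\varepsilon\varphi(H(v))\,dv\\&\ge\varepsilon h(u_1)-O(\ell^{13/8})(u-u_1)+\Omega(m)\int_{u_1}^u\frac{dv}{(1+v)^3}.\end{aligned}$$

The last integral is $\gtrsim\min(u-u_1,1)$. The negative term can be absorbed, because $u-u_1\le u_+\min(u-u_1,1)$ and $u_+\ell^{13/8}=\sqrt m\,\ell^{7/8}=o(m)$. So the claimed inequality holds on this interval.

That inequality in turn implies the strict condition $\varepsilon h>h_1J^2/10$. For $u\le2$ this is because $J^2\le9$, and for $u\ge2$ because $J^2=o(m)$. Hence the condition never fails. For $\varphi=\mathrm{sign}$, run the same argument with the condition $\varepsilon h>0$. ∎

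### 4. Trajectories select a cluster quickly

Since $\varphi$ is monotone, the distance between two solutions of (B2) is nondecreasing. The map $X_0\mapsto V_u$ therefore has a $1$-Lipschitz inverse on its range, and preimages of null sets are null. In particular, $h(u_-)$ and $h(3u_-)$ are almost surely nonzero. Define $\varepsilon=\mathrm{sign}\,h(3u_-)$. It is an odd function of $X_0$, so it is uniform on $\{\pm1\}$.

Let $\Delta=\int_0^{2u_-}\|\hat w\|/\psi\,du\lesssim\ell^{5/8}$. Let $\mathcal G$ be the set of $x$ such that

$$\|x\|\le2\sqrt d,\qquad|k_1\cdot x|\le L\|k_1\|,\qquad\int_0^{2u_-}\frac{|\hat w\cdot x|}\psi\,du\le2L\Delta.$$

The last integral is a $\Delta$-Lipschitz function of $x$ with mean at most $\Delta$. By Gaussian concentration, $\rho_0(\mathcal G)\ge1-e^{-\Omega(L^2)}$. For $X_0\in\mathcal G$ and $u\le2u_-$ we have $\|V_u\|\lesssim\sqrt d$ and $|k_1\cdot V_u|\lesssim\ell(L+\Delta)\lesssim\ell^{13/8}$. For $\varphi=\mathrm{sign}$, Lemma B.2 thus applies at $u_1=u_-$ for almost every $X_0\in\mathcal G$.

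For smooth $\varphi$ we have $\varphi'(0)>0$. By (B5), we can choose $h_1$ so that $|h|\le h_1$ implies $\varphi'(H)\ge\varphi'(0)/2$. Let $\mathcal T\subset\mathcal G$ be the set of initial points for which $|h|<h_1$ throughout $[u_-,2u_-]$. Let $\Phi$ be the diffeomorphism $X_0\mapsto V_{2u_-}$. The divergence of the field (B2) is $\alpha\|\hat w\|^2\varphi'(H)\ge0$. By Liouville's formula,

$$\log\det\nabla\Phi(x)\gtrsim mu_-\gtrsim\ell^{3/2}\qquad\text{for }x\in\mathcal T.$$

On $\mathcal G$ we also have $\|\Phi(x)\|^2-\|x\|^2\le4L\Delta+\Delta^2\lesssim\ell^{5/4}$. A change of variables gives

$$\rho_0(\mathcal T)\le e^{O(\ell^{5/4})-\Omega(\ell^{3/2})}\int_{\mathcal T}\rho_0(\Phi(x))\det\nabla\Phi(x)\,dx\le e^{-\Omega(\ell^{3/2})}.$$

So for both kinds of activation, Lemma B.2 applies outside a set of probability $e^{-\Omega(L^2)}$. Together with (B5) and (A1), it gives $\varepsilon H\gtrsim\ell^{3/2}$ on $[3u_-,u_+]$. Hence $|\varphi(H)-\varepsilon|\le\zeta$ on that interval.

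### 5. Proof of part (a)

Integrating (B2) and using (B1), (B3) and (B4), we obtain

$$\|X_1-\hat\sigma X_0-\varepsilon\hat\mu\|\lesssim\ell^{5/8}+\delta_+\lesssim\ell^{7/8}\tag{B6}$$

with probability $1-e^{-\Omega(L^2)}$ over $X_0$. The left side is always $\lesssim\|X_0\|+\ell^{1/8}\sqrt m$, so (B6) also holds in root mean square.

Talagrand's inequality [24] states that $W_2^2(P,\rho_0)\le2\,\mathrm{KL}(P\|\rho_0)$ for every probability measure $P$. The law of $X_0$ given $\varepsilon$ has relative entropy $\log2$. We can therefore construct a standard Gaussian vector $G$, independent of $\varepsilon$, with $\mathbb E\|X_0-G\|^2\le2\log2$. Since $\hat\sigma G+\varepsilon\hat\mu$ has law $\rho_{\hat\mu,\hat\sigma}$, part (a) follows. ∎

### 6. Proof of part (b)

Here $\chi=0$, so $k(u)=\bar x$, $k_1=0$, $\hat\mu=\nu\bar x$ and $\psi_*^2=1+u^2\hat\sigma^2$. The second pass starts from $Z=X_0'+u_-X_1$. By (B6), with probability $1-e^{-\Omega(L^2)}$,

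$$Z=\varepsilon u_-\hat\mu+X_0'+u_-\hat\sigma X_0+O(u_-\ell^{7/8}),\qquad\|Z\|\lesssim\sqrt d,\qquad|\bar x\cdot X_0|+|\bar x\cdot X_0'|\lesssim L\sqrt m.$$

Since $L\sqrt m=o(u_-m)$ and $\ell^{7/8}=o(\sqrt m)$, we get $\varepsilon\bar x\cdot Z\gtrsim u_-m$. Lemma B.2 then gives $\varepsilon h(u)\gtrsim m\min(u,1)$ along the second pass. So $|\varphi(H)-\varepsilon|\le\zeta$ on the entire window.

Integrate from $u_-$ as before, and note that $u_-\ell^{7/8}\le\delta_+$. The output is

$$\varepsilon\hat\mu+\frac{\hat\sigma(Z-\varepsilon u_-\hat\mu)}{\psi_*(u_-)}+O(\delta_+)=\varepsilon\hat\mu+\hat\sigma\,\frac{X_0'+u_-\hat\sigma X_0}{\sqrt{1+u_-^2\hat\sigma^2}}+O(\delta_+).$$

The exceptional event is again negligible in mean square. Replace $X_0$ by the vector $G$ above, constructed independently of $X_0'$. This costs $O(u_-)=O(\delta_+)$ in root mean square, and the main term then has law exactly $\rho_{\hat\mu,\hat\sigma}$. ∎

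## Appendix C: Proof of Corollary III.2

**Lemma C.1.** *Suppose that $\|a\|,\|b\|\lesssim\sqrt m$, $a\cdot b\gtrsim m$ and $\tau\lesssim1$. Then*

$$\|a-b\|^2+(d-2)(\tau-\sigma)^2-e^{-\Omega(m)}\le W_2^2(\rho_{a,\tau},\rho_{b,\sigma})\le\|a-b\|^2+d(\tau-\sigma)^2.$$

*Proof.* For the upper bound, use the same label and the same Gaussian vector for both mixtures.

For the lower bound, extend any coupling so that it carries labels: $U=s(a+\tau G)$ and $U'=s'(b+\sigma G')$, with $G$ and $G'$ standard Gaussian. Let $P$ be the projection onto a plane containing $a$ and $b$. Outside an event of probability $e^{-\Omega(m)}$ we have $P(sU)\cdot P(s'U')\ge0$, and then $\|P(U-U')\|\ge\|P(sU-s'U')\|$.

By Jensen's inequality, $\mathbb E\|P(sU-s'U')\|^2\ge\|a-b\|^2$. By Cauchy–Schwarz, the exceptional event contributes $e^{-\Omega(m)}$ to this expectation. On the orthogonal complement, the triangle inequality in mean square gives $\mathbb E\|(I_d-P)(U-U')\|^2\ge(d-2)(\tau-\sigma)^2$. ∎

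Let $\mathcal M=(1-\nu)^2m+\nu^2(\sigma^2+\chi\sigma_\lambda^2)d/n$, which is the first term of (9). Note that $\mathcal M\gtrsim d/n$. We have

$$\hat\mu-\mu=-(1-\nu)\mu+\nu\sigma\bar z-\chi\nu\hat\sigma\bar\xi.$$

Lemma A.1(i) and $\hat\sigma^2=\sigma_\lambda^2+O(\epsilon_0)$ give

$$\|\hat\mu-\mu\|^2=\big(1+O(L/\sqrt d)\big)\mathcal M,\qquad\hat\mu\cdot\mu\gtrsim m,\qquad\sqrt d\,|\hat\sigma-\sigma_\lambda|\lesssim L/\sqrt n=o\big(\sqrt{d/n}\big).$$

By Lemma C.1, $W_2^2(\rho_{\hat\mu,\hat\sigma},\rho_1)=(1+o(1))\mathcal R_\chi(\lambda)$.

It remains to check that the errors in Theorem III.1 are $o(\sqrt{d/n})$. If $n\le Kd/L^{10}$, then $\ell\asymp\sqrt{d/n}$ and both errors are $O(\ell^{7/8})$. If $Kd/L^{10}<n\le Kdm/L^{20}$, then $\ell=L^5$ and $\delta_+=L^{75/8}/\sqrt m$, while $\sqrt{d/n}\gtrsim L^{10}/\sqrt m$. The triangle inequality completes the proof. ∎

## Appendix D: Proofs of Theorem IV.1 and Corollary IV.2

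*Proof of Theorem IV.1.* Write $\mathcal B=\mathcal B(n)$. Given the labelled samples, $\mu$ is Gaussian with covariance $(\mathcal B/d)I_d$. Let $Q=\lceil2/\delta\rceil$, and draw $\mu_1,\dots,\mu_Q$ independently from this posterior. Each $\mu_j$ has the prior as its marginal law, and $\mu_j-\mu_l\sim\mathcal N(0,(2\mathcal B/d)I_d)$ for $j\ne l$. So with probability $1-o(1)$, for all $j\ne l$,

$$\|\mu_j\|^2=(1+o(1))m,\qquad\|\mu_j-\mu_l\|^2=(2+o(1))\mathcal B.$$

On this event, $\mu_j\cdot\mu_l=m-\mathcal B+o(m)\gtrsim m$, because $m-\mathcal B=mn/(n+\lambda_*)$. Also $e^{-\Omega(m)}=o(\mathcal B)$. Lemma C.1 then gives $W_2^2(\rho_{\mu_j,\sigma},\rho_{\mu_l,\sigma})\ge(2-\delta)\mathcal B$.

We now use the multi-marginal argument familiar from Wasserstein barycenters [25]. Glue optimal couplings of $Y\sim\hat\rho$ with each $U_j\sim\rho_{\mu_j,\sigma}$. The pointwise inequality $\sum_j\|Y-U_j\|^2\ge\frac1Q\sum_{j<l}\|U_j-U_l\|^2$ shows that, on the event above,

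$$\sum_{j=1}^QW_2^2(\hat\rho,\rho_{\mu_j,\sigma})\ge(Q-1)\Big(1-\frac\delta2\Big)\mathcal B>Q(1-\delta)\mathcal B.$$

Let $\pi$ be the conditional probability that $W_2^2(\hat\rho,\rho_1)\le(1-\delta)\mathcal B$, given all the inputs of the procedure. On the event above, the $Q$ draws cannot all satisfy this bound. Hence $\mathbb E\pi^Q=o(1)$, uniformly over procedures, and $\mathbb E\pi\le(\mathbb E\pi^Q)^{1/Q}=o(1)$. ∎

*Proof of Corollary IV.2.* Condition on $\mu$, with $\|\mu\|^2=(1+o(1))m$. Apply Corollary III.2, with $\|\mu\|^2$ in place of $m$ in (7) and (9).

For (a), equation (7) gives $\sigma_\lambda^2-\sigma^2=o(1/n)$ at $\lambda=\lambda_*$. Since $\lambda_*m=\sigma^2d$ and $\mathcal B(n)\asymp d/n$,

$$\mathcal R_0(\lambda_*)=(1+o(1))\,\frac{\lambda_*^2m+n\sigma^2d}{(n+\lambda_*)^2}=(1+o(1))\,\mathcal B(n).$$

For (b), equation (7) gives $\sigma_\lambda\ge\sigma$. Therefore

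$$\mathcal R_1(\lambda)\ge(1-o(1))\,\frac{\lambda^2m+2n\sigma^2d}{(n+\lambda)^2}.$$

The fraction is minimized at $\lambda=2\lambda_*$, where it equals $2\sigma^2d/(n+2\lambda_*)=\mathcal B(n/2)$. At that value $\sigma_\lambda^2-\sigma^2=O(1/n)$, so the terms we dropped are $O(d/n^2)$. They are negligible when $n\to\infty$. ∎
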